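# The smallest cluster that a frugal Gaussian clustering method can recover

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ from a $D$-dimensional Gaussian mixture is read once, with $s=n^\sigma$ bits of memory. We determine, up to a factor $n^{o(1)}$, the minimax squared Hellinger risk and the smallest proportion at which a minority cluster can be recovered. Both equal $(ns)^{-1/2}$ for diagonal covariance matrices, and
$$\min\{(ns^{1/D})^{-1/2},\ (ns^D)^{-1/(D+1)}\}$$
for general ones. In the general case, binning is optimal up to $s=n^{D/(2D+1)}$. Beyond that point, for $D\ge2$, an optimal hybrid of binning and subsampling beats both fixed grids and uniform subsamples. The lower bounds hold for all one-pass procedures.

## 1 Introduction

### Motivation: tiny clusters and small memories

A sample of size $n$ contains members of every cluster whose proportion is well above $1/n$. These clusters may be lost when the sample is compressed to fit in memory.

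Antonazzo, Biernacki and Keribin [ABK 2021] compress the sample to its $D$ marginal histograms. In their experiments this reveals tiny clusters that a subsample of equal size misses. They set aside full grids because of the curse of dimensionality, their method requires diagonal covariance matrices, and they ask whether it should be combined with subsampling.

We answer the underlying question: **how small a cluster can any method recover from $n$ observations and $s$ bits?**

### Approaches

- **No memory constraint.** Gaussian mixtures can be estimated with squared Hellinger risk $n^{-1+o(1)}$. Unlike total variation, this loss forces an optimal estimator to account for clusters of proportion near $1/n$; see [Compton and Li 2026].
- **Data reduction.** Subsamples [Fraley and Raftery 2002], binned data [McLachlan and Jones 1988; Cadez et al. 2002] and coresets [Lucic et al. 2018] are particular summaries. Their analysis does not say what another summary could achieve.
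- **Memory lower bounds.** In the needle problem, one symbol of a uniform stream receives extra probability $\pi$. Detecting it requires $ns\pi^2\gtrsim1$ [Lovett and Zhang 2023; Braverman et al. 2024]. The Gaussian lower bounds of [Garg et al. 2026] and [arXiv:2612.42591] concern growing dimension.

### The result in a nutshell

1. For diagonal mixtures, the needle rate $(ns)^{-1/2}$ is attained over the whole model, in every fixed dimension.
2. For general mixtures with $D\ge2$, the needle rate is unattainable. When memory is small, no summary improves on the factor $s^{1/D}$ given by a regular grid.
3. When memory is larger, it is optimal to visit thin regions one at a time and subsample inside each.

The main novelties are the lower bound behind points 2 and 3, and the matching estimators. The estimators need no separation between components and no lower bound on their proportions.

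Section 2 states the theorems and the lower bound. Section 3 describes the estimators, Section 4 compares the exponents, and Section 5 concludes. The proofs are in the appendices.

## 2 Model

### Gaussian mixtures

Fix $D\ge1$, $K\ge2$, $A\ge2$ and $\sigma\in(0,1)$. The observations $X_1,\dots,X_n$ are i.i.d. with density
$$f=\sum_{k=1}^K\pi_k\,\phi(\cdot\,;\mu_k,\Sigma_k),\qquad |\mu_k|\le n^A,\qquad n^{-A}I\preceq\Sigma_k\preceq n^AI .$$
The proportions $\pi_k\ge0$ sum to one and are otherwise arbitrary. We call this model $\mathcal M_{\rm full}$, and its submodel with diagonal $\Sigma_k$ is $\mathcal M_{\rm diag}$.

We write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, $f(T)=\int_Tf$ and $L=\log n$.

### Frugal procedures

Let $s=\lceil n^\sigma\rceil$. A *frugal procedure* starts from a fixed state $M_0$ and computes
$$M_t=F_t(M_{t-1},X_t,U)\in\{0,1\}^s,\qquad t=1,\dots,n .$$
Here $U$ is an independent random seed and the $F_t$ are arbitrary measurable maps. The output is any measurable function of $(M_n,U)$. This covers fixed or adaptive binning, subsampling, sketches and online EM, whenever they fit in $s$ bits.

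### Main theorems

Put
$$\alpha_d=\max\Big\{\frac{d+\sigma}{2d},\ \frac{1+d\sigma}{d+1}\Big\}.$$
Let $\alpha=\alpha_D$ for $\mathcal M=\mathcal M_{\rm full}$, and $\alpha=\alpha_1=(1+\sigma)/2$ for $\mathcal M=\mathcal M_{\rm diag}$. In both cases $\alpha<1$.

**Theorem 1 (Minimax risk).** With the infimum taken over frugal procedures,
$$\inf_{\hat f}\ \sup_{f\in\mathcal M}\ \mathbb E\,H^2(f,\hat f)=n^{-\alpha+o(1)} .$$

Now consider two imbalanced clusters, $f=\pi\phi_1+(1-\pi)\phi_2\in\mathcal M$. Assigning a region $\mathcal A$ to the minority cluster gives the misclassification probability
$$\operatorname{err}(\mathcal A)=\pi\phi_1(\mathcal A^c)+(1-\pi)\phi_2(\mathcal A).$$
Its minimum $\operatorname{err}^*$ is the Bayes error. Ignoring the minority cluster gives error $\pi$.

**Theorem 2 (Smallest recoverable cluster).** Let $\pi=n^{-\beta}$ with $0<\beta<1$.

(a) If $\beta<\alpha$, some frugal procedure has $\mathbb E\operatorname{err}(\hat{\mathcal A})\le\operatorname{err}^*+o(\pi)$, uniformly over these mixtures.

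(b) If $\beta>\alpha$, then for every sequence of frugal procedures there are such mixtures with $\operatorname{err}^*=o(\pi)$ and $\mathbb E\operatorname{err}(\hat{\mathcal A})\ge(1-o(1))\pi$.

In case (b) the sample contains about $n^{1-\beta}$ minority points, and the Bayes rule isolates almost all of them. Yet no frugal procedure does asymptotically better than ignoring them.

### A curse of dimensionality for every summary

The hard mixtures hide a thin cluster near an unknown hyperplane. Fix $1\le d\le D$, and let $\phi$ be the standard Gaussian density.

Draw $\theta=(u,a)$ from the following prior $\Pi$. The vector $u$ is uniform on the unit sphere of the first $d$ coordinates. Independently, $a$ is standard Gaussian conditioned on $[-1,1]$. With $w=\pi/L$ and $\rho=\sqrt{1-w^2}$, set
$$\phi_\theta=\phi(\cdot\,;\rho au,\ I-\rho^2uu^\top),\qquad f_\theta=\pi\phi_\theta+(1-\pi)\phi .$$
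For large $n$, $f_\theta$ belongs to $\mathcal M_{\rm full}$. If $d=1$, it belongs to $\mathcal M_{\rm diag}$.

**Proposition 3 (Undetectable clusters).** Let $\pi=n^{-\beta}$ with $\alpha_d<\beta<1$. Let $\Delta_\theta$ be the total variation distance between the laws of $(M_n,U)$ under $f_\theta$ and under $\phi$. Then $\int\Delta_\theta\,d\Pi\to0$, uniformly over frugal procedures.

The proof uses the following known estimate.

**Proposition 4 (Oberlin and Stein 1982).** For $d\ge2$, the Radon transform $\mathcal Rg(u,a)=\int_{u\cdot x=a}g$ is bounded from $L^{(d+1)/d}(\mathbb R^d)$ to $L^{d+1}(S^{d-1}\times\mathbb R)$.

The same mixtures limit the two classical summaries.

**Proposition 5 (Subsamples and fixed grids).** On $\mathcal M_{\rm full}$, every estimator based on a uniform subsample of size $s$ has maximal squared Hellinger risk at least $c/s$. Every estimator based on the counts in a fixed partition with $s$ cells, of any shapes, has maximal risk at least $c(ns^{1/D})^{-1/2}$.

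When $D\ge2$ and $\sigma>D/(2D+1)$, both bounds exceed the optimal risk by a power of $n$.

## 3 Estimation

### Zooming

The estimator cuts a large box into a small number of cubes. On each cube it uses fresh observations to fit a slowly varying density and to test this fit. The test can fail only near a thin component, so the rejected cubes fit into $K$ boxes of much smaller volume. The procedure is then repeated on these boxes, to a bounded depth.

### Three tests of fit

Most of the memory goes to the test, which has three versions.

1. **Regular grid.** Use about $s^{1/D}$ bins per axis.
2. **Grids of all aspect ratios.** For diagonal mixtures, use all dyadic product grids with at most about $s$ bins. Marginal histograms are the extreme members of this family.
3. **Sweep.** Visit a list of about $v^{-D}$ convex regions of volume about $v$. Spend about $nv^D$ observations on each, store those that fall inside, run the test, and erase them.

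The sweep stores about $nv^{D+1}$ points at a time, so we take $v=(s/n)^{1/(D+1)}$. It sees a thin cluster once $\pi nv^D$ is large, which gives the second term of $\alpha_D$. Scanning a family of shapes is the idea of the Hough transform [Duda and Hart 1972] and of multiscale detection [Arias-Castro et al. 2005].

**Proposition 6 (Attainability).** For every $\epsilon>0$, some frugal procedure returns $\hat f\in\mathcal M$ with
$$\sup_{f\in\mathcal M}\mathbb P\big(H^2(f,\hat f)>n^{-\alpha+\epsilon}\big)=O(n^{-2}).$$

## 4 Numerical illustration

The table evaluates the exponents for $D=3$, the dimension of the experiments in [ABK 2021]. An entry $e$ stands for the rate $n^{-e}$, so larger is better. The optimum for general covariance matrices is in bold.

| $\sigma$ | Subsample (at best) | Regular grid | Sweep | Diagonal optimum |
|---|---|---|---|---|
| 0.2 | 0.200 | **0.533** | 0.400 | 0.600 |
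| 3/7 | 0.429 | **0.571** | **0.571** | 0.714 |
| 0.6 | 0.600 | 0.600 | **0.700** | 0.800 |
| 0.8 | 0.800 | 0.633 | **0.850** | 0.900 |

## 5 Discussion

**Sum-up.** The theorems explain three features of [ABK 2021].

- Suitable binning beats uniform subsampling by a power of $n$ for diagonal mixtures.
- The diagonal assumption improves the best possible rate.
- Without that assumption, a hybrid with subsampling improves the exponent exactly when $D\ge2$ and $\sigma>D/(2D+1)$.

**Limits.** The results give exponents for fixed $K$ and $D$. We have not optimized the factors $n^{o(1)}$ or the running time, and we report no simulations. The worst case involves very thin clusters, so better rates can hold in smaller models. Proposition 3 concerns a single pass, and we do not know whether it extends to several.

## Appendix A. Proof of Proposition 3

Condition on $U$ and on the last $D-d$ coordinates of all observations. These are independent of the other coordinates and have the same law under every hypothesis. We may therefore assume that $D=d$ and that the procedure is deterministic.

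In this appendix, $\mathbb E$ and the norms $\|\cdot\|_p$ refer to the null density $\phi$, and constants $C$ depend only on $d$. Put
$$\ell_\theta=\phi_\theta/\phi,\qquad r=\pi^2s^{1/d}+\pi^{d+1}s^d,\qquad \vartheta=\frac d{d+1}.$$
Since $\beta>\alpha_d$, there is $c_0>0$ such that $nr\le n^{-c_0}$ for large $n$.

### A.1 One observation

**Lemma 7.** We have $\ell_\theta\le2/w$ and $\int\ell_\theta\,d\Pi\le2$. Moreover $\ell_\theta-1=\ell^{\rm lo}_\theta+\ell^{\rm hi}_\theta$, where both terms are centered and $|\ell_\theta^{\rm hi}|\le\bar\ell_\theta$. For all functions $v$ of $\theta$ and all parameter sets $S$,
$$\|\ell^{\rm lo}_\theta\|_2^2\le Cs^{1/d},\tag{1}$$
$$\Big\|\int v\,\ell^{\rm hi}_\theta\,d\Pi\Big\|_2^2\le Cs^{1/d-1}\int v^2d\Pi,\tag{2}$$
$$\Big\|\int_S\bar\ell_\theta\,d\Pi\Big\|_{d+1}\le C\,\Pi(S)^{\vartheta}.\tag{3}$$

*Proof.* Write $\ell^\rho_\theta$ to show the dependence on $\rho\in(0,1)$. With $h_k$ the orthonormal Hermite polynomials, Mehler's formula gives
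$$\ell^\rho_\theta(x)=\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{a^2}2-\frac{(a-\rho\,u\cdot x)^2}{2(1-\rho^2)}\Big)=\sum_{k\ge0}\rho^kh_k(a)h_k(u\cdot x).$$
This is at most $2/\sqrt{1-\rho^2}$, and it integrates to one in $a$ against the standard Gaussian law. The first two claims follow.

Let $\rho_0=\exp(-s^{-2/d})$, and define
$$\ell_\theta^{\rm hi}=\sum_{j=0}^d(-1)^j\binom dj\ell_\theta^{\rho\rho_0^j},\qquad \bar\ell_\theta=\sum_{j=0}^d\binom dj\ell_\theta^{\rho\rho_0^j}.$$
Then $\ell^{\rm hi}_\theta$ is centered. The remainder $\ell_\theta^{\rm lo}$ is a linear combination of $1$ and of the terms with $j\ge1$. Each such term has mean one and is bounded by $2/\sqrt{1-\rho_0^2}\le Cs^{1/d}$. This proves (1).

For (2), let $v_k(u)=\mathbb E_a[v(u,a)h_k(a)]$. Bessel's inequality gives $\sum_k\mathbb E_uv_k^2\le2\int v^2d\Pi$. Hermite polynomials of different degrees are orthogonal, and $\mathbb E[h_k(u\cdot X)h_k(u'\cdot X)]=(u\cdot u')^k$. Hence the left side of (2) equals
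$$\sum_{k\ge1}\rho^{2k}(1-\rho_0^k)^{2d}\ \mathbb E_{u,u'}\big[v_k(u)v_k(u')(u\cdot u')^k\big].$$
The last expectation is at most $\mathbb E_u|u_1|^k\,\mathbb E_uv_k^2\le Ck^{-(d-1)/2}\,\mathbb E_uv_k^2$. Also $1-\rho_0^k\le\min(1,ks^{-2/d})$, so $(1-\rho_0^k)^{2d}\le(ks^{-2/d})^{(d-1)/2}$. Multiplying and summing gives (2).

For (3), put $p=(d+1)/d$. By duality it suffices to show that $\theta\mapsto\mathbb E[g\ell^\rho_\theta]$ has norm at most $C\|g\|_p$ in $L^{d+1}(\Pi)$, uniformly in $\rho$.

Let $g_\rho(x)=\mathbb E\,g(\rho x+\sqrt{1-\rho^2}X)$, so that $\|g_\rho\|_p\le\|g\|_p$. Then
$$\mathbb E[g\ell_\theta^\rho]=\mathcal R(\phi g_\rho)(u,a)\big/\phi(a;0,1).$$
The denominator is bounded below on $[-1,1]$. Since $\phi\le1$, the Lebesgue $L^p$ norm of $\phi g_\rho$ is at most $\|g_\rho\|_p$. Proposition 4 concludes when $d\ge2$. When $d=1$, the function is $g_\rho(ua)$ and $p=2$, so the bound is immediate. ∎

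### A.2 What $s$ bits can select

**Lemma 8.** Let $S$ be a parameter set with $\Pi(S)=\mu$, and let $\mathcal V$ be a fixed family of at most $2^s$ functions with $0\le v\le\mathbf 1_S$. Let $\omega_t(\theta)\in[0,\Gamma]$ depend only on $\theta$ and $X_1,\dots,X_{t-1}$. Put
$$Y(\theta)=\pi\sum_{t=1}^b\omega_t(\theta)\,(\ell_\theta(X_t)-1).$$
Then
$$\mathbb E\max_{v\in\mathcal V}\int vY\,d\Pi\le C\Gamma\big[(br\mu)^{1/2}+(br)^{1-\vartheta}\mu^\vartheta\big].$$

*Proof.* Split $Y=Y^{\rm lo}+Y^{\rm hi}$ according to Lemma 7. Martingale increments are orthogonal, so (1) gives $\mathbb E\,Y^{\rm lo}(\theta)^2\le C\Gamma^2br$. By Cauchy–Schwarz, $Y^{\rm lo}$ contributes at most $C\Gamma(br\mu)^{1/2}$.

For fixed $v$, we have $\int vY^{\rm hi}d\Pi=\sum_tg_t(X_t)$, where $g_t=\pi\int v\,\omega_t\,\ell^{\rm hi}_\theta\,d\Pi$ is predictable and centered. By (2),
$$\sum_t\|g_t\|_2^2\le V:=C\Gamma^2br\mu/s .$$
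For every $v$ and $t$, we have $|g_t|\le F:=\pi\Gamma\int_S\bar\ell_\theta\,d\Pi$. Given $y>0$, split $g_t$ into its parts on $\{F\le y\}$ and on $\{F>y\}$, and center both.

The first parts form at most $2^s$ martingales, with increments bounded by $2y$ and predictable variance at most $V$. By Bernstein's inequality for martingales and a union bound, their expected maximum is at most $C(\sqrt{sV}+sy)$.

The second parts are dominated, for all $v$ at once, by a variable of mean
$$2b\,\mathbb E[F\mathbf 1_{F>y}]\le2b\,\|F\|_{d+1}^{d+1}y^{-d}.$$
Choose $y$ so that $sy=(bs^d)^{1/(d+1)}\|F\|_{d+1}$. The last bound is then $2sy$, and (3) gives $sy\le C\Gamma(br)^{1-\vartheta}\mu^\vartheta$. ∎

### A.3 Truncated likelihood ratios

The likelihood ratio of the memory state has an expansion of the form in Lemma 8, but its weights may be large. We therefore discard certain computation paths. Discarding paths is an idea from [Raz 2017]; here it is done at several time scales.

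Fix integers $J,q\ge1$ with
$$(2d+2)/J+2\vartheta^q<c_0/2 .\tag{4}$$
Let $B=\lceil n^{1/J}\rceil$, and add idle steps so that the stream has length $B^J\le2^Jn$. Partition it into nested windows. A window of level $j$ has length $B^j$ and, if $j\ge1$, consists of $B$ children of level $j-1$. Put
$$\lambda_0=1+2L,\qquad\lambda_j=e\,\lambda_{j-1}^q,\qquad\Gamma=\lambda_0\cdots\lambda_J=L^{O(1)} .$$

Suppose that a window $I$ is entered in state $m$ and left in state $m'$. We define $\Lambda_I=\Lambda_I(\theta;m,m')$ by induction on the level.

At level $0$, it is the likelihood ratio of this transition:
$$\Lambda_{\{t\}}=1+\pi\,\mathbb E[\ell_\theta(X_t)-1\mid m,m'].$$

At level $j\ge1$, let $I_1,\dots,I_B$ be the children. Call $I_i$ *hot* for $\theta$ if $\Lambda_{I_i}>1+1/B$. Set $Z_0=1$ and
$$Z_i=\Lambda_{I_1}\cdots\Lambda_{I_i}\,\mathbf 1\{\text{at most $q$ of $I_1,\dots,I_i$ are hot}\},\qquad \Lambda_I=\mathbb E[Z_B\mid m,m'].$$

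Three properties follow by induction.

**(P1)** At level $j$, the $Z_i$ and $\Lambda_I$ lie in $[0,\lambda_j]$. Indeed, the children that are not hot contribute a factor at most $e$.

**(P2)** $\Lambda_I$ is at most the true likelihood ratio of the transition $m\to m'$. To see this, sum the products of transition probabilities over the intermediate states. In particular $\mathbb E[\Lambda_I\mid m]\le1$.

**(P3)** For each $m$, we have $\Lambda_I-1\le\mathbb E[Y_I\mid m,m']$. Here $Y_I$ is a sum over $t\in I$ of the form in Lemma 8, with weights at most $\lambda_0\cdots\lambda_j$.

To prove (P3), note that $Z_i\le Z_{i-1}\Lambda_{I_i}$, so
$$Z_B-1\le\sum_iZ_{i-1}(\Lambda_{I_i}-1).$$
Fixing all the boundary states of the children imposes one condition on the observations of each child. The conditional law of the observations in $I_i$ thus depends only on its own two boundary states. By induction, the right side is at most the conditional expectation of $Y_I:=\sum_iZ_{i-1}Y_{I_i}$ given all boundary states. Each $Z_{i-1}$ is known before $I_i$ starts, which proves (P3).

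Now fix a window $I$ of length $b$, a state $m$, and a set $S$ with $\Pi(S)=\mu$. Apply (P3) and Lemma 8 with $v_{m'}=\mathbf 1\{\theta\in S,\ \Lambda_I(\theta;m,m')>1\}$. This gives
$$\mathbb E\Big[\int_S(\Lambda_I-1)_+\,d\Pi\ \Big|\ m\Big]\le C\Gamma\big[(br\mu)^{1/2}+(br)^{1-\vartheta}\mu^\vartheta\big].\tag{5}$$
It follows that, for some $C\ge1$,
$$\mathbb E\big[\Pi\{\theta\in S:I\text{ is hot}\}\mid m\big]\le C\Gamma B\,(br)^{1-\vartheta}\mu^\vartheta .\tag{6}$$
If $\mu\ge br$, this comes from (5) and Markov's inequality. If $\mu<br$, it comes from the trivial bound $\mu$.

### A.4 The discarded mass is small

Fix a window $I$ of level $j\ge1$ and its entry state. Let $\mu_l$ be the expected prior measure of the parameters for which at least $l$ children are hot. Thus $\mu_0=1$.

The set of parameters with at least $l$ hot children before $I_i$ is known when $I_i$ starts. Apply (6) to that set, sum over $i$, and use Jensen's inequality. We obtain
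$$\mu_{l+1}\le z^{1-\vartheta}\mu_l^\vartheta,\qquad z:=(C\Gamma B^2)^{d+1}B^{j-1}r\ \ge n^{-2}.$$
Hence
$$\mu_l\le z^{1-\vartheta^l}\le z\,n^{2\vartheta^l}.\tag{7}$$

Let $\varepsilon_j$ be the maximum of $\int(1-\mathbb E[\Lambda_I\mid m])\,d\Pi$ over windows of level $j$ and entry states. Then $\varepsilon_0=0$. For $j\ge1$, write
$$1-Z_B=\sum_iZ_{i-1}(1-\Lambda_{I_i})+\sum_i(Z_{i-1}\Lambda_{I_i}-Z_i).$$
Given the past, $1-\Lambda_{I_i}$ has nonnegative mean by (P2). By (P1), the first sum therefore contributes at most $B\lambda_j\varepsilon_{j-1}$. The second sum has a nonzero term only at the $(q+1)$-th hot child, and that term is at most $\lambda_j^2$. Thus
$$\varepsilon_j\le B\lambda_j\varepsilon_{j-1}+\lambda_j^2\,\mu_{q+1}.$$
Iterating, and using (7) and (4), we get
$$\varepsilon_J\le L^{O(1)}\,n^{(2d+2)/J+2\vartheta^q}\,nr\longrightarrow0 .$$

Finally, let $I$ be the whole stream. By (P2),
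$$\Delta_\theta\le\mathbb E(1-\Lambda_I)_+=(1-\mathbb E\Lambda_I)+\mathbb E(\Lambda_I-1)_+ .$$
The first term has prior average at most $\varepsilon_J$. The prior average of the second tends to zero by (5) with $\mu=1$. ∎

## Appendix B. Proof of Proposition 6

Fix a small $\eta>0$ and put $R=\lceil n^\eta\rceil$. Constants $c,C$ may now depend on $K,D,A,\sigma,\eta$. In exponents written $O(\eta)$, the constant depends only on $K$ and $D$. *Negligible* means smaller than every fixed power of $1/n$. We assume that $n$ is large.

### B.1 Boxes and flat functions

A *box* is a parallelepiped, with sides parallel to the axes in the diagonal model. Its *local coordinates* identify it affinely with $[0,1]^D$. Densities are transformed with the Jacobian, which preserves masses and Hellinger integrals. We write $|T|$ for volume and $H_Q^2$ for the Hellinger integral over $Q$.

The *core* of a component is the ellipsoid of Mahalanobis radius $L$. Its *thickness* $\tau$ is its smallest standard deviation in the coordinates in use. The core lies in a slab of width $2L\tau$, which is normal to an axis in the diagonal model.

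The box $\mathcal B_0=[-2n^A,2n^A]^D$ contains all cores, and every box below has volume at most $|\mathcal B_0|$. In local coordinates, each component is thus bounded by $n^C$ and is negligible outside its core.

A function is *flat* on a box if, in local coordinates, it is a sum of at most $K$ terms $ae^{P}$. Here $a\ge0$, and $P$ is a polynomial of degree at most two with no constant term and with coefficients bounded by $R^{-1/2}$. A sum of components is *regular* on the box if each of them is flat there or has its core disjoint from it.

We use two facts.

**(F1)** A component of thickness at least $Rh$ is regular on every cube of side $h$. Indeed, if the cube meets the core, the first and second derivatives of the log-density are $O(L/R)$ in the cube's local coordinates.

**(F2)** A flat function $g$ has $\max g\le2\min g$ and remains flat on subcubes of side at most $1/R$. By Taylor's formula, it is within $n^{-3}\max g$ of a polynomial of degree at most $C$.

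### B.2 Certifying a fit

Work in the local coordinates of a box $Q$. Let $\mathcal G$ be the regular grid of mesh $R^{-2K-2}$. It has $G=n^{O(\eta)}$ bins, and $G\le n$ for small $\eta$.

A family $\mathcal T$ of subsets of $Q$ is *$\kappa$-covering* if every set $W=\{x\in Q:\phi(x;\mu,\Sigma)\ge t\}$ lies in some $T\in\mathcal T$ with $|T|\le C(|W|+\kappa)$. In the diagonal model we require this only for diagonal $\Sigma$.

**Lemma 9.** Let $f\in\mathcal M$, let $g$ be flat with $g(Q)\le1$, and let $\delta\ge1/n$. Suppose that every $T\in\mathcal G$ satisfies
$$\big(\sqrt{f(T)}-\sqrt{g(T)}\big)^2\le\delta.\tag{8}$$

(a) If $f$ is regular on $Q$, then $H_Q^2(f,g)\le CG^2\delta$.

(b) If (8) also holds on a $\kappa$-covering family, then $H_Q^2(f,g)\le CG^2L(\delta+\sqrt{\delta\kappa})$, whether or not $f$ is regular.

*Proof.* Put $\bar g=g(Q)$. If $\bar g\le\delta$, then (8) gives $f(Q)\le2\bar g+2G\delta$, and both claims follow. So assume $\bar g>\delta$. We have $\bar g/2\le g\le2\bar g$, and (8) implies
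$$|f(T)-g(T)|\le\delta+3\sqrt{\delta\bar g|T|}.\tag{9}$$

*Thick components.* For some $j\in\{0,\dots,K\}$, no thickness lies in $[R^{-2j-2},R^{-2j})$. Let $f_0$ be the weighted sum of the components of thickness at least $R^{-2j}$, and call the other components thin.

Divide $Q$ into cubes $Q'$ of side $h=R^{-2j-1}$. By (F1), $f_0$ is regular on each of them, so $f_0\le3h^{-D}\le3G$. By (F2), $f_0-g=P+O(n^{-2})$ on $Q'$, for a polynomial $P$ of bounded degree.

By equivalence of norms, $P$ has Lipschitz constant at most $Ch^{-1}\max_{Q'}|P|$ on $Q'$. Hence $|P|\ge\frac12\max_{Q'}|P|$, with constant sign, on a subcube of side $ch$.

The thin cores lie in at most $K$ slabs of width $2Lh/R$, and the bins of $\mathcal G$ have side at most $h/R$. So this subcube contains a bin that meets no thin core. Applying (9) to that bin, for each $Q'$, gives
$$\sup_Q|f_0-g|\le CG\sqrt{\delta\bar g}.\tag{10}$$
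If $f$ is regular on $Q$, the same argument applies with $f_0=f$, $h=1/R$ and no thin component. Since $(\sqrt f-\sqrt g)^2\le(f-g)^2/g$, this proves (a).

*Thin components.* Put $\psi(x)=\min(x,x^2/\bar g)$. Then $(\sqrt f-\sqrt g)^2\le2\psi(|f-g|)$, and $\psi(\sum x_i)\le C\sum\psi(x_i)$ for at most $K+1$ nonnegative terms. By (10), it remains to bound $\int_Q\psi(\nu)$ for each weighted thin component $\nu$.

Let $W_t=\{x\in Q:\nu(x)\ge t\}$, and let $T\supset W_t$ be given by the covering property. The other thin components are nonnegative, so (9) and (10) give
$$t|W_t|\le f(T)-f_0(T)\le CG\big(\sqrt{\delta\bar g|W_t|}+\delta+\sqrt{\delta\kappa}\big).$$
Thus either $t^2|W_t|/\bar g\le CG^2\delta$ or $t|W_t|\le CG(\delta+\sqrt{\delta\kappa})$. In both cases
$$\psi(t)|W_t|\le CG^2(\delta+\sqrt{\delta\kappa}).$$
Sum over the $O(L)$ dyadic levels between $1/(2n)$ and $n^C$, using $\psi(2t)\le4\psi(t)$. The set $\{\nu\le1/n\}$ contributes at most $1/n$. ∎

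### B.3 A short list of convex sets

The next proof is a packing argument in the spirit of economic cap coverings [Bárány and Larman 1988].

**Lemma 10.** For $0<v\le1$, there is a family $\mathcal C_v$ of at most $Cv^{-D}$ sets with the following properties. Each member is the intersection of $Q$ with an ellipsoid and has volume at most $Cv$. Every convex subset of $Q$ of volume at most $v$ lies in a member.

*Proof.* By enlarging sets, it suffices to cover convex bodies $W\subset Q$ of volume exactly $v$. John's theorem gives an ellipsoid $E$ centered at the origin and a point $z$ with $z+E\subset W\subset z+DE$. Let $E$ have semiaxes $w_1\ge\dots\ge w_D$ in directions $e_1,\dots,e_D$.

Fix a small constant $\zeta>0$. Call $(x_0,\dots,x_{D-1})$ *good for $W$* if
$$x_0\in z+\zeta E,\qquad x_i\in z+\tfrac12w_ie_i+\zeta E\quad(1\le i<D).$$
The good tuples form a subset of $Q^D$ of measure at least $cv^D$. Choose a maximal family of bodies whose sets of good tuples are pairwise disjoint. It has at most $Cv^{-D}$ members, and every $W$ shares a good tuple with a chosen body $W'$.

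Put $y_i=x_i-x_0$. In the basis $(w_ie_i)$, the vectors $2y_1,\dots,2y_{D-1},w_De_D$ form a matrix within $O(\zeta)$ of the identity. This has two consequences.

- Every point of $W$ equals $x_0+\sum_{i<D}a_iy_i+a_Dw_De_D$, with all $|a_i|\le C$.
- By Cauchy–Binet, the $(D-1)$-volume spanned by the $y_i$ is comparable to $w_1\cdots w_{D-1}$, hence to $v/w_D$.

The second fact also holds for $W'$, so $w_D\le Cw'_D$. Now $x_0\in z'+E'$, each $y_i\in2E'$, and $E'$ contains the ball of radius $w'_D$. Therefore $W\subset z'+CE'$. Take for $\mathcal C_v$ the sets $(z'+CE')\cap Q$. ∎

Let $\mathcal C$ be the union of the $\mathcal C_v$ over dyadic $v\in[1/(2n),1]$. It has $n^{O(1)}$ members and is $(1/n)$-covering.

### B.4 The test on one cube

**Lemma 11.** There is a routine that reads $n'=\lfloor n/R^{3D+1}\rfloor$ observations and uses $s/2$ bits. It either rejects $Q$ or returns a flat function $g$ encoded in $O(L)$ bits. Except with negligible probability:

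1. it does not reject if $f$ is regular on $Q$;
2. any returned $g$ satisfies $H^2_Q(f,g)\le n^{-\alpha+O(\eta)}$.

*Proof.* Each design below specifies a fixed $\kappa$-covering family $\mathcal T$ of size $n^{O(1)}$, and an integer $m\le n'/2$. The first half of the observations gives empirical frequencies $\hat p(T)$ for $T\in\mathcal G$. The second half gives them for $T\in\mathcal T$, each from at least $m$ observations.

Put $\delta_0=L^2/m$. We use Chernoff's bound, together with the fact that Kullback–Leibler divergence dominates squared Hellinger distance. Except with negligible probability, all these sets satisfy
$$\big|\sqrt{\hat p(T)}-\sqrt{f(T)}\big|\le\sqrt{\delta_0}.$$

Fix an $n^{-2}$-net, in supremum norm, of the flat functions of integral at most one. It can be taken of size $n^{O(1)}$. After the first half, choose $g$ in this net with
$$\big|\sqrt{\hat p(T)}-\sqrt{g(T)}\big|\le2\sqrt{\delta_0}\qquad(T\in\mathcal G).$$
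Reject if there is none. Then reject if the same difference exceeds $G^2\sqrt{\delta_0}$ for some $T\in\mathcal T$. Otherwise return $g$.

If $f$ is regular, a suitable $g$ exists. Lemma 9(a) then gives $H_Q(f,g)\le CG\sqrt{\delta_0}$, so the second check is passed. Conversely, if $g$ is returned, Lemma 9(b) applies with $\delta=4G^4\delta_0$, and
$$H_Q^2(f,g)\le n^{O(\eta)}\big(1/m+\sqrt{\kappa/m}\big).\tag{11}$$
The counts on $\mathcal G$ take $O(GL)=o(s)$ bits for small $\eta$. It remains to give the designs.

*Regular grid.* Take $m=\lfloor n'/2\rfloor$ and a grid with $N=\lfloor(s/L^2)^{1/D}\rfloor$ bins per axis. For each member of $\mathcal C$, put in $\mathcal T$ the union of the bins that meet it. By convexity this adds volume at most $C/N$, so $\kappa=1/N$. Then (11) gives the exponent $(D+\sigma)/(2D)$.

*Diagonal model.* Take the same $m$, and $N=s/L^{D+2}$. Keep the counts of all dyadic product grids with at most $N$ bins. This requires $O(s/L^2)$ counters. Let $\mathcal T$ consist of the unions of at most $2^D$ bins from a single grid.

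Consider a nonempty level set $W\subset Q$ of a diagonal Gaussian, and let $z$ be the point of $Q$ nearest to the mean. Replacing coordinates of a point of $W$ by those of $z$ keeps it in $W$. So $W$ contains axis-parallel segments through $z$ as long as the sides of its bounding box. By convexity, this box has volume at most $D!\,|W|$.

If necessary, enlarge the box within $Q$ to volume $1/N$. Rounding its sides up to dyadic lengths selects one of our grids, in which $2^D$ bins cover it. Hence $\kappa=1/N$, and (11) gives the exponent $(1+\sigma)/2$.

*Sweep.* Let $v$ be the largest dyadic number not exceeding $(s/n)^{1/(D+1)}$. There are $O(v^{-D})$ sets in the families $\mathcal C_{v'}$ with dyadic $v'\ge v$. Visit them one after another, giving each a fresh block of $m=\lfloor cn'v^D\rfloor$ observations, and check its frequency.

When visiting $T\in\mathcal C_v$, also store the observations that fall in $T$. Use them to check every member of $\mathcal C$ contained in $T$, and then erase them. Reject if more than $s/L^2$ observations must be stored.

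Each observation is stored through its membership pattern in $\mathcal C$. In fixed dimension, $n^{O(1)}$ quadrics have $n^{O(1)}$ sign patterns, so $O(L)$ bits per observation suffice. If $f$ is regular, then $f\le3$ on $Q$. The number stored is then at most $Cmv+2L^2\le Cs/R+2L^2$, so there is no overflow.

The checked sets form a $(1/n)$-covering family. Indeed, a level set of volume at least $c'v$ is suitably covered in some $\mathcal C_{v'}$ with $v'\ge v$. For $c'$ small, a smaller level set is suitably covered by a member of $\mathcal C$ of volume at most $v$. That member is convex, so it lies in a member of $\mathcal C_v$ and is checked.

The right side of (11) is thus $n^{O(\eta)}/m$, which gives the exponent $(1+D\sigma)/(D+1)$. For $\mathcal M_{\rm full}$, use the better of the regular grid and the sweep. ∎

### B.5 The recursion

Start from $\mathcal B_0$. Divide the current box into $R^{3D}$ cubes, of side $R^{-3}$ in its local coordinates. Apply Lemma 11 to each, with fresh observations.

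By (F1), $f$ is regular on every cube that misses the cores of the components of thickness below $R^{-2}$. The rejected cubes therefore lie in $K$ slabs of width $O(L/R^2)$. Consequently they can be covered by $K$ boxes, each with at most $1/R$ times the volume of the current box.

Choose such boxes by a fixed rule applied to the rejection pattern, and repeat on each of them. If no such boxes exist, which has negligible probability, return an arbitrary estimate.

Stop at depth $\lceil(2AD+1)/\eta\rceil$. Since $f\le n^{AD/2}$ in the original coordinates, each box at that depth has mass $O(1/n)$.

There are $O(1)$ boxes and $O(R^{3D})$ cubes in total, so at most $n$ observations are read. The outcomes take $O(R^{3D}L)\le s/2$ bits for small $\eta$, and they determine all the boxes.

Define $\tilde f(x)$ from the fit on the first accepted cube containing $x$, and set $\tilde f(x)=0$ if there is none. Every point of the latter kind lies outside $\mathcal B_0$ or in a terminal box. Except with negligible probability,
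$$H^2(f,\tilde f)\le CR^{3D}n^{-\alpha+O(\eta)}+O(1/n).$$
Return $\hat f\in\mathcal M$ minimizing $H(\cdot,\tilde f)$ up to $1/n$. The triangle inequality and a small enough $\eta$ give Proposition 6. ∎

## Appendix C. Proofs of the theorems and of Proposition 5

The slab $\{|u\cdot x-\rho a|\le w\sqrt L\}$ has $\phi$-mass $o(\pi)$ and $\phi_\theta$-mass $1-o(1)$. Hence, uniformly in $\theta$, the hard mixtures satisfy
$$\operatorname{err}^*=o(\pi),\qquad H^2(f_\theta,\phi)\ge(1-o(1))\pi.\tag{12}$$
We take $d=D$ for $\mathcal M_{\rm full}$ and $d=1$ for $\mathcal M_{\rm diag}$.

**Proof of Theorem 1.** The upper bound follows from Proposition 6, since $H^2\le2$. For the lower bound, take any $\beta\in(\alpha,1)$. Proposition 3 gives a parameter $\theta$ with $\Delta_\theta\le1/2$. By (12) and Le Cam's two-point inequality, the maximal risk is at least $cn^{-\beta}$. ∎

**Proof of Theorem 2(a).** Take $\hat f$ from Proposition 6 with $\epsilon<\alpha-\beta$. Let $\hat\phi$ be a Gaussian density minimizing $H(\cdot,\hat f)$ up to $1/n$, and return $\hat{\mathcal A}=\{\hat f>2\hat\phi\}$.

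Outside an event of probability $O(n^{-2})$, we have $H^2(f,\hat f)=o(\pi)$. Since $H^2(f,\phi_2)\le2\pi$, it follows that $H(\hat\phi,\phi_2)\le C\sqrt\pi$. After standardizing $\phi_2$, the parameters of $\hat\phi$ are therefore within $C\sqrt\pi$ of $(0,I)$. With $g=(1-\pi)\phi_2$ and $z=\hat\phi/g-1$, this gives $\int z^4g\le C\pi^2$.

The Bayes region is $\{f>2g\}$. The excess error is $\int_\Omega|f-2g|$, where $\Omega$ is the set on which the two rules disagree. On $\Omega$,
$$\big|\sqrt f-\sqrt{2g}\big|\le\big|\sqrt f-\sqrt{\hat f}\big|+\sqrt{2g}\,|z|.\tag{13}$$

Let $V=\{f\ge3g/2\}$. Then $g(V)\le2\pi$ and $f(V)\le3\pi$, so $\int_Vz^2g\le C\pi^{3/2}$. By (13) and Cauchy–Schwarz,
$$\int_{\Omega\cap V}|f-2g|\le C\sqrt\pi\,\big(H(f,\hat f)+\pi^{3/4}\big)=o(\pi).$$

Outside $V$, we have $|f-2g|\le g$, and the left side of (13) is at least $c\sqrt g$. Thus $g\le C(\sqrt f-\sqrt{\hat f})^2+Cz^4g$ on $\Omega\setminus V$. This set also contributes $o(\pi)$. ∎

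**Proof of Theorem 2(b).** Put $\chi_\theta=\phi_\theta(\hat{\mathcal A})\,\mathbf 1\{\phi(\hat{\mathcal A})\le2\pi\}$, which lies in $[0,1]$. For large $n$, the error under $f_\theta$ is at least $\pi(1-\chi_\theta)$.

For every fixed region, Lemma 7 gives $\int\chi_\theta\,d\Pi\le4\pi$. Under $\phi$, the law of $\hat{\mathcal A}$ does not depend on $\theta$. Hence
$$\int\mathbb E_{f_\theta}\chi_\theta\,d\Pi\le4\pi+\int\Delta_\theta\,d\Pi\longrightarrow0 .$$
Some $\theta$ therefore has expected error at least $(1-o(1))\pi$, and (12) bounds its Bayes error. ∎

**Proof of Proposition 5.** For a subsample, take $\pi=1/(4s)$. Its laws under $f_\theta$ and $\phi$ are within $1/4$ in total variation.

For a fixed partition, let $e_1,\dots,e_s$ be the normalized indicators of its cells in $L^2(\phi)$, omitting null cells. The $\chi^2$ divergence for one binned observation is $\pi^2\sum_b\langle\ell_\theta-1,e_b\rangle^2$. By Bessel's inequality, (1), and the dual form of (2), its prior average is at most
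$$C\pi^2\big(s^{1/D}+s\cdot s^{1/D-1}\big).$$
Take $\pi=c(ns^{1/D})^{-1/2}$ with $c$ small. By Pinsker's inequality, some $\theta$ makes the two laws of the counts within $1/2$ in total variation.

In both cases, (12) and Le Cam's inequality conclude. ∎

## References

- Antonazzo, F., Biernacki, C., Keribin, C. (2021). Frugal Gaussian clustering of huge imbalanced datasets through a bin-marginal approach. hal-03505673; full-length version hal-03485364.
- Arias-Castro, E., Donoho, D., Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* 51.
- Bárány, I., Larman, D. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35.
- Braverman, M., Garg, S., Li, Q., Wang, S., Woodruff, D., Zhang, J. (2024). A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283.
- Cadez, I., Smyth, P., McLachlan, G., McLaren, C. (2002). Maximum likelihood estimation of mixture densities for binned and truncated multivariate data. *Machine Learning* 47.
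- Compton, S., Li, J. (2026). Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.
- Duda, R., Hart, P. (1972). Use of the Hough transformation to detect lines and curves in pictures. *Comm. ACM* 15.
- Fraley, C., Raftery, A. (2002). Model-based clustering, discriminant analysis, and density estimation. *J. Amer. Statist. Assoc.* 97.
- Garg, S., Hastings, J., Pabbaraju, C., Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
- Lovett, S., Zhang, J. (2023). Streaming lower bounds and asymmetric set-disjointness. arXiv:2301.05658.
- Lucic, M., Faulkner, M., Krause, A., Feldman, D. (2018). Training Gaussian mixture models at scale via coresets. *J. Mach. Learn. Res.* 18.
- McLachlan, G., Jones, P. (1988). Fitting mixture models to grouped and truncated data via the EM algorithm. *Biometrics* 44.
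- *Memory-sample tradeoffs in high-dimensional statistics.* arXiv:2612.42591.
- Oberlin, D., Stein, E. (1982). Mapping properties of the Radon transform. *Indiana Univ. Math. J.* 31.
- Raz, R. (2017). A time-space lower bound for a large class of learning problems. *Proc. FOCS*.
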